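# On the Learning Curves of Regular and MHR Buyers: Lower Bounds at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning curve records the revenue that a pricing algorithm loses against one fixed valuation distribution, as a function of the number of samples $n$. Hanneke, Kalavasis, Moran and Velegkas recently related the decay of these curves to the support of the distribution. They left open the two standard families of auction theory: regular and monotone hazard rate (MHR) distributions.

We settle both. For regular distributions the optimal universal rate is $o(n^{-1/2})$, whether or not an optimal price exists. For MHR distributions it is exactly $n^{-2/3}$, so fixing the distribution gains nothing over the worst case.

A universal lower bound has to hold only along a subsequence of sample sizes, however sparse. Our main result determines what one regular distribution can force at *every* scale, that is, from every sample size onward. The answer is
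$$n^{-1/2}\cdot 2^{-(1+o(1))\sqrt{2\log_2 n}},$$
and we also find the second-order term of the exponent, with its sharp constant. The bound is matched by a bisection algorithm that stops early. Empirical revenue maximization misses it by more than any power of $\log n$.

## 1 Introduction

A seller who learns a price from data typically faces one market and a growing number of samples from it. The PAC theory of revenue maximization [CR14, HMR18] gives guarantees that are uniform over markets, and its lower bounds use a new market for each sample size. Hanneke, Kalavasis, Moran and Velegkas [HKMV26] proposed to fix the market and study the resulting learning curve. They proved that convergence can be arbitrarily slow when no optimal price exists. When one exists, every rate in $\omega(n^{-1/2})$ is achievable, and for bounded supports the optimal rate is $o(n^{-1/2})$.

We ask how far these results can be improved in two directions.

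1. **Standard assumptions.** How much faster can one learn a regular or an MHR distribution? This is an open question of [HKMV26]. Their hard distributions are purely atomic, and their rate guarantees do not cover regular distributions without an optimal price.
2. **Stronger lower bounds.** Their $o(n^{-1/2})$ lower bound defeats the algorithm at infinitely many sample sizes, which may be extremely far apart. How hard can one distribution be at all scales simultaneously?

### 1.1 Learning Curves

For a distribution $\mathcal D$ on $\mathbb R_+$, write
$$S(p)=\Pr_{v\sim\mathcal D}[v\ge p],\qquad \mathrm{rev}(p)=pS(p),\qquad \mathrm{opt}=\sup_p \mathrm{rev}(p),\qquad \Delta(p)=\mathrm{opt}-\mathrm{rev}(p).$$
An algorithm, possibly randomized, maps $n$ independent samples to a price $t_n$. Its *learning curve* is $\epsilon_n=\mathbb E[\Delta(t_n)]$. Throughout, $\log$ has base 2 and $\ln$ has base $e$.

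**Definition (Persistent Lower Bound).** Let $\bar\epsilon_n=\sup_{m\ge n}\epsilon_m$. A rate $R$ is a *persistent lower bound* for a class if, for every algorithm, some distribution in the class has $\bar\epsilon_n\ge R(n)$ for all sufficiently large $n$.

The least $n$ with $\bar\epsilon_n\le\varepsilon$ is the sample complexity of the algorithm on $\mathcal D$ at accuracy $\varepsilon$. A persistent lower bound thus applies at every small accuracy, while a universal lower bound applies along some sequence of accuracies.

The supremum over $m$ is needed to make the question meaningful. An algorithm can ignore its data and use the sample sizes in $[2^i,2^{i+1})$ to sweep a grid of $2^i$ prices. On any distribution supported in a known bounded interval, this gives $\epsilon_n=O(1/n)$ infinitely often.

### 1.2 Main Results

**Result I.** For regular distributions, the existence of an optimal price does not affect the universal rate.

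**Theorem 1 (Regular Distributions).** *The class of all regular distributions is universally learnable at an optimal $o(n^{-1/2})$ rate. The lower bound holds already for regular distributions on $[1,3]$.*

**Result II.** Our main theorem locates the boundary between the lower bounds that can be made persistent and those that cannot. For $\kappa\ge0$ define
$$\varphi_\kappa(u)=\sqrt{2u}\,\Big(1-\frac{\kappa}{\ln^2u}\Big),\qquad R_\kappa(n)=n^{-1/2}\,2^{-\varphi_\kappa(\log n)}.$$
In particular $R_0(n)=n^{-1/2}2^{-\sqrt{2\log n}}$, and a larger $\kappa$ gives a slightly slower rate.

**Theorem 2 (The Persistent Rate).**

1. *Let $\kappa<1/2$. For every algorithm there is a regular distribution on $[1,3]$ such that $\bar\epsilon_n\ge R_\kappa(n)$ for all sufficiently large $n$.*
2. *There is one algorithm such that, for every regular distribution and every $\kappa>1/2$, we have $\bar\epsilon_n<R_\kappa(n)$ for infinitely many $n$.*

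In terms of sample complexity, one regular distribution can force
$$\varepsilon^{-2}\,2^{-(4+o(1))\sqrt{\log(1/\varepsilon)}}$$
samples at every small accuracy $\varepsilon$, and the constant 4 cannot be lowered.

**Result III.** Empirical revenue maximization (ERM) has the optimal universal rate on bounded distributions [HKMV26]. The finer criterion separates it from the best algorithm.

**Theorem 3 (ERM).** *There are a regular distribution on $[1,3]$ and a constant $c>0$ such that ERM, with any tie-breaking rule, has $\epsilon_n\ge c\,n^{-1/2}(\log n)^{-4}$ for all sufficiently large $n$.*

**Result IV.** A single MHR distribution realizes the worst-case rate at all scales.

**Theorem 4 (MHR Distributions).** *For every algorithm there is an MHR distribution with $\mathrm{opt}\in[1,2]$ such that $\bar\epsilon_n\ge10^{-7}n^{-2/3}$ for every $n\ge1$. The optimal universal rate of the MHR class is $n^{-2/3}$.*

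**Summary and Comparison with PAC Results.**

| Class | PAC rate [DRY15, HMR18, JTWZ26] | Optimal universal rate | Best persistent lower bound |
|---|---|---|---|
| Regular | $n^{-1/3}$ | $o(n^{-1/2})$ | $n^{-1/2}2^{-(1+o(1))\sqrt{2\log n}}$ |
| MHR | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/3}$ |

The new part of Theorem 4 is the lower bound. The upper rate is known from the PAC setting, and we include a short proof in expectation for completeness.

### 1.3 Technical Overview

#### 1.3.1 Lower Bound Constructions

We start from a revenue curve with a flat top. At sample size $n_j$, the algorithm favors one half of the current plateau. We raise a new plateau inside the other half, by an amount that $n_j$ samples cannot reliably detect.

After $j$ steps the plateau has width about $2^{-j}$, which hides a height of about $\sqrt{2^{-j}/n_j}$. Each time we fool the algorithm, all later losses therefore shrink by a factor $\sqrt2$.

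For a persistent bound, the loss at $n_{j+1}$ must cover all sample sizes after $n_j$. Put $u_j=\log n_j$. Relative to $n_j^{-1/2}$, that loss is about
$$2^{-(u_{j+1}-u_j+j)/2}. \tag{1}$$
Fooling the algorithm often makes $j$ large, and fooling it rarely makes $u_{j+1}-u_j$ large. The best compromise is $u_j\approx j^2/2$, which gives $2^{-\sqrt{2\log n}}$.

#### 1.3.2 Algorithmic Constructions and Analyses

ERM can land near the edge of a plateau. It can therefore be fooled by trimming a thin strip, which costs the adversary almost no width.

Our algorithm bisects toward the empirical maximizer and stops as soon as the current *midpoint* is not significantly worse. To make it lose revenue, a distribution must give up half of the interval. We extract from every regular distribution a deterministic sequence $u_j$ for which (1) is also an upper bound, up to logarithmic factors. Both parts of Theorem 2 then reduce to one recursive inequality, whose threshold we compute.

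### 1.4 Takeaways and Open Questions

The PAC, universal and persistent rates all differ for regular buyers, and all coincide for MHR buyers. The persistent rate also distinguishes algorithms that the universal rate does not.

We use different algorithms for Theorems 1 and 2. Can one algorithm satisfy both upper bounds? It would also be interesting to find the persistent rate for several regular buyers, where the decision is no longer one-dimensional.

### 1.5 Related Work

**Revenue Maximization.** The sample complexities of regular and MHR pricing were determined up to logarithms in [DRY15, HMR18], and up to constants in [JTWZ26]. We use the observation of [HMR18] that the estimation errors at nearby prices largely cancel.

Dai, Lin and Slivkins [DLS26] prove minimax and instance-wise regret bounds for pricing with full feedback, including for MHR distributions, using hard instances that depend on the horizon. For classes of a given "interval dimension", they also construct a single distribution that is hard for infinitely many horizons. That construction uses super-exponentially separated scales.

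**Learning Curves.** Lower bounds for a fixed distribution are studied in [AL98], and universal rates for classification in [BHMvHY21, HM26]. The closest work is [HKMV26], from which we take the model and the idea of nesting two-point problems along a binary path. Hinder and Jiang [HJ26] nest piecewise linear instances to obtain an asymptotic lower bound in stochastic convex optimization. Our construction must in addition preserve regularity and lose as little width as possible at each level.

Noisy binary search is standard in one-dimensional optimization; see [ZCDL16]. Retaining a preselected point until the data reject it is the idea behind Hodges' estimator [LC53]. Lemma 5 below is a discrete form of the Riccati argument for Kneser's oscillation criterion [Kne93]. We know of no earlier result that identifies the rate in Theorem 2.

## 2 Roadmap

Section 3 gives definitions and basic tools. Section 4 proves the lower bounds of Theorems 1 and 2, and Section 5 proves the matching upper bounds. Section 6 treats ERM, and Section 7 treats MHR distributions. Appendix A proves a concentration inequality.

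## 3 Formal Definitions and Basic Tools

### 3.1 Universal Rates

We use the notions of [HKMV26], specialized to our rates. A class has *optimal universal rate $o(n^{-1/2})$* if both of the following hold:

- Some algorithm has $\sqrt n\,\epsilon_n\to0$ on every member of the class.
- For every rate $R(n)=o(n^{-1/2})$ and every algorithm, some member has $\epsilon_n\ge R(n)$ infinitely often.

It has *optimal universal rate $n^{-2/3}$* if some algorithm has $\epsilon_n=O(n^{-2/3})$ on every member, and every algorithm has $\limsup n^{2/3}\epsilon_n>0$ on some member. Constants in upper bounds may depend on the distribution.

### 3.2 Regular and MHR Distributions

As in [Mye81, HMR18], regular distributions have no atoms. We call an atomless distribution *regular* if $G=1/S$ is convex on $\{p\ge0:S(p)>0\}$, and *MHR* if $-\ln S$ is convex there. Every MHR distribution is regular.

For a density $f$ that is positive on an interval, these are the usual definitions; see [Ewe13]. Indeed, the virtual value $p-S/f=p-G/G'$ is the point where the tangent to $G$ meets the horizontal axis.

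**Lemma 1 (Shape of the Revenue Curve).** *Let $\mathcal D$ be regular. Then $\mathrm{rev}$ is continuous and quasi-concave, it has a finite limit $r_\infty$ as $p\to\infty$, and $\mathrm{rev}(p)\ge r_\infty-r_\infty^2/p$ for $p>0$. Moreover, $S$ is Lipschitz on every compact subinterval of $\{S>0\}$.*

*Proof.* For $c>0$, the set $\{\mathrm{rev}\ge c\}=\{p:cG(p)-p\le0\}$ is an interval. If the support is bounded, then $r_\infty=0$. Otherwise $(G(p)-1)/p$ increases to a limit $\ell\in(0,\infty]$, so $r_\infty=1/\ell$. If $\ell<\infty$, then
$$\mathrm{rev}(p)\ge \frac p{1+\ell p}\ge \frac1\ell-\frac1{\ell^2p}.$$
Finally, the nondecreasing convex function $G$ is Lipschitz on compact subintervals of $\{S>0\}$, and $|S(p)-S(q)|\le|G(p)-G(q)|$. ∎

### 3.3 Statistical Tools

Let $S_n(p)$ be the fraction of samples that are at least $p$. Put $\widehat{\mathrm{rev}}(p)=pS_n(p)$ and $Z_n=\widehat{\mathrm{rev}}-\mathrm{rev}$. For an interval $I$, let
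$$\mathrm{osc}_n(I)=\sup_{p,q\in I}|Z_n(p)-Z_n(q)|.$$

**Lemma 2 (Local Concentration).** *Let $\mathcal D$ be atomless, let $I=[a,b]$ have mass $\mu$, and let $x\ge1$. With probability at least $1-6e^{-x}$,*
$$\mathrm{osc}_n(I)\le C\Big(\big(b\sqrt\mu+b-a\big)\sqrt{x/n}+bx/n\Big),$$
*where $C$ is an absolute constant.*

Suppose that $\mathcal D$ is regular and that $I$ lies in a fixed compact subinterval of $\{S>0\}$. Then $\mu=O(|I|)$, and integrating the tail bound gives
$$\big(\mathbb E\,\mathrm{osc}_n(I)^4\big)^{1/4}=O\big(\sqrt{|I|/n}+1/n\big). \tag{2}$$

For lower bounds we combine Pinsker's inequality with $\mathrm{KL}\le\chi^2$:
$$\mathrm{TV}(\mathcal D^n,\mathcal D'^n)\le\sqrt{n\,\chi^2(\mathcal D\,\|\,\mathcal D')/2}. \tag{3}$$

## 4 Lower Bounds for Regular Distributions

### 4.1 Towers of Plateaus

A *tower* consists of nested intervals $I_j=[a_j,b_j]$ with $I_0=[1,2]$, and positive numbers $\delta_j\le\gamma_j$ and $\theta_j$ for $j\ge1$. We require that both margins $a_j-a_{j-1}$ and $b_{j-1}-b_j$ lie in $[\delta_j,\gamma_j]$, and that
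$$\theta_1\le\frac1{100},\qquad \theta_{j+1}\le\frac{\theta_j\delta_j}{2\gamma_j}. \tag{4}$$
In particular $\theta_{j+1}\le\theta_j/2$. Put $h_j=\theta_j\delta_j$, $c_0=1$ and $c_j=c_{j-1}-h_j$. Then $c_j\in[0.98,1]$ for all $j$.

Let $G_0(p)$ equal $1$ on $[0,1]$, $p$ on $[1,2]$, and $2/(3-p)$ on $[2,3)$. For $j\ge 1$, let $G_j$ be the continuous function that

- agrees with $G_{j-1}$ outside $I_{j-1}$,
- equals $c_jp$ on $I_j$, and
- is affine on each of the two margins.

**Lemma 3 (Towers).** *The functions $G_j$ converge to a function $G$. Each $1/G_j$ is the survival function of a regular distribution $\mathcal D_j$ on $[1,3]$, and $1/G$ is that of a regular distribution $\mathcal D$ on $[1,3]$. For all $j,n\ge1$:*

1. *$\mathrm{TV}(\mathcal D^n,\mathcal D_{j-1}^n)\le10\,\theta_j\sqrt{n|I_{j-1}|}$.*
2. *If $0<s\le\delta_j$, then under $\mathcal D$ every price at distance at least $s$ from $I_j$ has $\Delta\ge sh_j/(2\gamma_j)$.*

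*Proof.* **Regularity.** The slopes of $G_j$ on the left and right margins of level $j$ are, respectively,
$$c_{j-1}-\frac{h_ja_j}{a_j-a_{j-1}}=c_j-\frac{h_ja_{j-1}}{a_j-a_{j-1}},\qquad c_{j-1}+\frac{h_jb_j}{b_{j-1}-b_j}=c_j+\frac{h_jb_{j-1}}{b_{j-1}-b_j}. \tag{5}$$
All endpoints lie in $[1,2]$. So the left slope of level $j$ is at most $c_j-h_j/\gamma_j$, and the right slope is at least $c_j+h_j/\gamma_j$.

The three slopes introduced at level $j+1$ are in increasing order. They lie within $2\theta_{j+1}$ of $c_j$, and $2\theta_{j+1}\le h_j/\gamma_j$ by (4). The slopes of level 1 lie in $[0.98,1.02]$, which is between $G_0'(1-)=0$ and $G_0'(2+)=2$. Hence every $G_j$ is convex and nondecreasing.

We also have $G_j\le G_{j-1}$, and $|G_j'-G_{j-1}'|\le2\theta_j$ almost everywhere. Therefore the limit $G$ exists, is convex, and equals $G_{j-1}$ outside $I_{j-1}$. On $I_{j-1}$,
$$|G'-G_{j-1}'|\le4\theta_j\ \text{ a.e.},\qquad 0\le G_{j-1}-G\le4\theta_j.$$
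All these functions are continuous, equal 1 on $[0,1]$, and tend to infinity at 3. So they define regular distributions on $[1,3]$.

**Item 1.** The density of $\mathcal D$ is $G'/G^2$. On $I_{j-1}$ we have $G_{j-1}'=c_{j-1}\ge0.98$ and $G\ge1$. The ratio of the densities of $\mathcal D$ and $\mathcal D_{j-1}$ on this interval therefore lies in
$$\big[1-4.1\theta_j,\ (1+4.1\theta_j)(1+4\theta_j)^2\big]\subseteq[1-13\theta_j,\,1+13\theta_j].$$
Elsewhere the two densities agree. The density of $\mathcal D_{j-1}$ on $I_{j-1}$ is at most 1, so $\chi^2(\mathcal D\|\mathcal D_{j-1})\le169\,\theta_j^2|I_{j-1}|$. Now apply (3).

**Item 2.** Let $q$ be $a_j-s$ or $b_j+s$. Then $G(q)=G_j(q)$, and (5) gives $G(q)-c_jq\ge sh_j/\gamma_j$. Both $a_j$ and $b_j$ earn revenue $1/c_j$. Since $G(q)\le2$,
$$\frac1{c_j}-\mathrm{rev}(q)=\frac{G(q)-c_jq}{c_jG(q)}\ge\frac{sh_j}{2\gamma_j}.$$
By quasi-concavity, prices farther from $I_j$ on the same side earn at most $\mathrm{rev}(q)$. ∎

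### 4.2 Fooling an Algorithm on a Prescribed Schedule

**Lemma 4 (Prescribed Schedule).** *Let the integers $n_j$ satisfy $n_1\ge7$ and $n_{j+1}\ge256(j+1)^2n_j$. For every algorithm there is a regular distribution on $[1,3]$ such that*
$$\epsilon_{n_j}\ge\frac{1}{5120\,(j+1)^3}\sqrt{\frac{2^{-j}}{n_j}}\qquad\text{for every }j\ge1.$$

*Proof.* **Parameters.** The interval $I_j$ will have length $w_j=2^{-j}/(j+1)$ and will be centered in one of the two halves of $I_{j-1}$. Its distance to either end of that half is
$$\delta_j=\frac12\Big(\frac{w_{j-1}}2-w_j\Big)=\frac{w_{j-1}}{4(j+1)}.$$
Take $\gamma_j=w_{j-1}$ and $\theta_j=1/(40\sqrt{n_jw_{j-1}})$. Then $\theta_1\le1/100$. Since $w_{j-1}\le4w_j$, the growth assumption gives $\theta_{j+1}\le\theta_j/(8(j+1))$. This is (4).

**Choice of the halves.** Suppose that $I_0,\dots,I_{j-1}$ have been chosen. They determine $\mathcal D_{j-1}$. Consider the algorithm's output on $n_j$ samples from $\mathcal D_{j-1}$. Of the two closed half-lines bounded by the midpoint of $I_{j-1}$, one contains this output with probability at least $1/2$. Call it $H_j$, and center $I_j$ in the opposite half of $I_{j-1}$.

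**The loss.** Let $\mathcal D$ be the limit distribution. By Lemma 3(1), $\mathrm{TV}(\mathcal D^{n_j},\mathcal D_{j-1}^{n_j})\le1/4$. So under $\mathcal D$ we have $t_{n_j}\in H_j$ with probability at least $1/4$. Every point of $H_j$ is at distance at least $\delta_j$ from $I_j$. By Lemma 3(2),
$$\epsilon_{n_j}\ge\frac14\cdot\frac{\theta_j\delta_j^2}{2w_{j-1}}=\frac{1}{5120\,(j+1)^2}\sqrt{\frac{w_{j-1}}{n_j}}.$$
Finally, $w_{j-1}\ge2^{-j}/(j+1)^2$. ∎

*Proof of the lower bound in Theorem 1.* Given $R(n)=o(n^{-1/2})$, choose each $n_j$ large enough to satisfy the growth condition and
$$\sqrt{n_j}\,R(n_j)\le \frac{2^{-j/2}}{5120(j+1)^3}.$$
Lemma 4 then gives $\epsilon_{n_j}\ge R(n_j)$ for every $j$. ∎

### 4.3 The Optimal Schedule

The next lemma optimizes (1). Its second item is used for the upper bound.

**Lemma 5 (Threshold of the Recursion).**

1. *Let $\kappa<1/2$ and $u_j=\frac{j^2}2\big(1+\frac1{\ln j}\big)$. Then*
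$$2\varphi_\kappa(u_j)-(u_{j+1}-u_j+j)=\Big(\frac{1-2\kappa}4+o(1)\Big)\frac j{\ln^2j}.$$
2. *Let $\kappa>1/2$. Every nondecreasing unbounded sequence $(u_j)$ satisfies $u_{j+1}-u_j+j>2\varphi_\kappa(u_j)$ for infinitely many $j$.*

*Proof.* **Item 1.** Write $L=\ln j$, so that $\ln u_j=2L+O(1)$. Taylor expansion gives
$$u_{j+1}-u_j+j=j\Big(2+\frac1L-\frac1{2L^2}\Big)+O(1),$$
$$2\varphi_\kappa(u_j)=j\Big(2+\frac1L-\frac1{4L^2}-\frac\kappa{2L^2}+O(L^{-3})\Big).$$
Subtracting proves the claim.

**Item 2.** Suppose that $u_{j+1}-u_j+j\le2\varphi_\kappa(u_j)$ for all large $j$. Put $x_j=\sqrt{2u_j}$. Since $u_{j+1}-u_j\ge x_j(x_{j+1}-x_j)$, we get
$$0\le x_{j+1}-x_j\le2-\frac j{x_j}-\frac{2\kappa}{\ln^2u_j}.$$
Thus $j/2\le x_j\le2j+O(1)$, and so $\ln u_j=2\ln j+O(1)$.

Fix $\nu\in(1/4,\kappa/2)$ and put $\beta_j=x_j/j$. For large $j$,
$$(j+1)(\beta_{j+1}-\beta_j)=x_{j+1}-x_j-\beta_j\le-\frac{(\beta_j-1)^2}{\beta_j}-\frac\nu{\ln^2j}. \tag{6}$$
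Hence $\beta_j$ eventually decreases to a limit that is at least $1/2$. Because $\sum1/j$ diverges, (6) forces this limit to be 1.

It follows that $z_j=(\beta_j-1)\ln j$ is nonnegative for large $j$. Using $\beta_{j+1}\le\beta_j$ and $\ln(1+1/j)\le1/j$,
$$z_{j+1}-z_j\le(\beta_{j+1}-\beta_j)\ln j+\frac{z_j}{j\ln j}.$$
Multiply by $(j+1)\ln j$, apply (6), and maximize the resulting quadratic in $z_j$:
$$(j+1)(\ln j)(z_{j+1}-z_j)\le-\frac{z_j^2}{\beta_j}+\Big(1+\frac1j\Big)z_j-\nu\le\frac{\beta_j}4\Big(1+\frac1j\Big)^2-\nu.$$
The right side tends to $1/4-\nu<0$. Since $\sum1/(j\ln j)$ diverges, $z_j\to-\infty$. This is a contradiction. ∎

*Proof of Theorem 2(1).* Take $u_j$ from Lemma 5(1), and let $N_j=\lceil2^{u_j}\rceil$. We have $u_{j+1}-u_j\ge j$ for large $j$. Hence, for a large fixed $j_0$, the schedule $n_j=N_{j+j_0}$ satisfies the hypothesis of Lemma 4. We obtain one regular distribution with
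$$\epsilon_{N_{j+1}}\ge2^{-(j+u_{j+1})/2-O(\log j)}\qquad\text{for all large }j.$$
The slack in Lemma 5(1) has order $j/\ln^2j$, so it absorbs the $O(\log j)$ term. Also, $R_\kappa$ is eventually decreasing. For large $j$ and $N_j\le n<N_{j+1}$, we conclude that
$$\bar\epsilon_n\ge\epsilon_{N_{j+1}}\ge2^{-u_j/2-\varphi_\kappa(u_j)}=R_\kappa(2^{u_j})\ge R_\kappa(n).\qquad∎$$

## 5 Upper Bounds for Regular Distributions

Our algorithms break ties toward the smaller price and post an arbitrary price when $n\le2$.

### 5.1 Removing the Need for an Optimal Price

Both algorithms begin with the following step.

> **Tail Test**
>
> 1. Set $M=n^{1/4}$.
> 2. If $\widehat{\mathrm{rev}}(M)\ge\max_{p\le M}\widehat{\mathrm{rev}}(p)-n^{-1/8}$, **return** the price $n$. Otherwise continue.

Call a regular distribution *interior* if $r_\infty<\mathrm{opt}$. By Lemma 1, its optimal prices then form a nonempty compact interval in $\{p>0:S(p)>0\}$. Moreover, $\Delta$ is bounded away from zero outside any neighborhood of that interval.

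Let $E_n$ be the event $\sup_p|S_n(p)-S(p)|\le\sqrt{\ln n/n}$. By the DKW inequality (Appendix A), it fails with probability at most $2/n^2$. On $E_n$ we have $|Z_n|\le\eta_n:=n^{-1/4}\sqrt{\ln n}$ throughout $[0,M]$.

**Lemma 6 (Tail Test).** *Let $\mathcal D$ be regular. If it is not interior, then any algorithm that begins with the tail test has $\epsilon_n=O(1/n)$. If it is interior, then for large $n$ the test continues on $E_n$.*

*Proof.* In the first case, Lemma 1 gives $\Delta(p)\le\mathrm{opt}^2/p$. On $E_n$, the empirical gap at $M$ is at most $\mathrm{opt}^2/M+2\eta_n=o(n^{-1/8})$. So for large $n$ the test returns the price $n$, whose gap is at most $\mathrm{opt}^2/n$. The complement of $E_n$ contributes $O(n^{-2})$.

In the second case, for large $n$ the interval $[0,M]$ contains an optimal price and $\Delta(M)$ is bounded away from zero. On $E_n$, the empirical gap at $M$ is at least $\Delta(M)-2\eta_n>n^{-1/8}$. ∎

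A gap of $O(1/n)$ satisfies the upper bounds of both Theorems 1 and 2. It remains to treat interior distributions.

### 5.2 The Universal Upper Bound

> **The Algorithm of Theorem 1 (Tested ERM)**
>
> 1. Run the tail test.
> 2. **Return** a maximizer of $\widehat{\mathrm{rev}}$ on $[0,n^{1/4}]$.

The second step is the capped ERM of [HKMV26], and we localize it as in their analysis of bounded supports.

*Proof of the upper bound in Theorem 1.* Let $\mathcal D$ be interior, with optimal prices $[a,b]$. Fix a small $\delta>0$. For large $n$, on $E_n$, we have $\Delta(t_n)\le2\eta_n$, and hence $t_n\in[a-\delta,b+\delta]$.

If $t_n>b$, then $\widehat{\mathrm{rev}}(t_n)\ge\widehat{\mathrm{rev}}(b)$ gives $\Delta(t_n)\le Z_n(t_n)-Z_n(b)$. The case $t_n<a$ is symmetric. Thus, on $E_n$,
$$\Delta(t_n)\le\mathrm{osc}_n([a-\delta,a])+\mathrm{osc}_n([b,b+\delta]).$$
By (2), $\limsup_n\sqrt n\,\epsilon_n\le C_{\mathcal D}\sqrt\delta$, where $C_{\mathcal D}$ does not depend on $\delta$. Let $\delta\to0$. ∎

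### 5.3 Matching the Persistent Lower Bound

> **The Algorithm of Theorem 2 (Early-Stopping Bisection)**
>
> 1. Run the tail test.
> 2. Set $K_n=\lfloor\log\ln n\rfloor$ and $J=[0,2^{K_n}]$.
> 3. For $j=-K_n,\dots,\lfloor\log n\rfloor$:
>    - Let $m$ be the midpoint of $J$, and let $\hat p$ maximize $\widehat{\mathrm{rev}}$ on $J$.
>    - Set $\tau_j=(\ln n)^2\sqrt{2^{-j}/n}$.
>    - If $\widehat{\mathrm{rev}}(\hat p)-\widehat{\mathrm{rev}}(m)\le\tau_j$ or $j=\lfloor\log n\rfloor$, **return** $m$.
>    - Otherwise replace $J$ by its closed half containing $\hat p$.

Fix an interior distribution and an optimal price $p^*$. For $j\in\mathbb Z$, define
$$J_j=\big[2^{-j}\lfloor2^jp^*\rfloor,\ 2^{-j}(\lfloor2^jp^*\rfloor+1)\big].$$
Let $m_j$ be the midpoint of $J_j$, and let $d_j=\Delta(m_j)$. These objects depend on neither $n$ nor the sample. By Lemma 1, $d_j=O(2^{-j})$ as $j\to\infty$.

**Lemma 7 (The Search Path).** *For large $n$, with probability $1-O(n^{-2}\log n)$, the algorithm returns $m_k$ for an index $k\ge-K_n$ such that*
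$$d_k\le2\tau_k,\qquad d_i>\tau_i/2\quad\text{for all }-K_n\le i<k. \tag{7}$$
*In particular, $d_k\le\min\{2\tau_i,4d_i\}$ for all $-K_n\le i\le k$.*

*Proof.* **The good event.** Fix $j_0\ge0$ with $J_{j_0}\subset\{S>0\}$. Apply Lemma 2 with $x=2\ln n$ to each $J_j$ with $-K_n\le j\le\lfloor\log n\rfloor$.

- For $j<j_0$, the interval lies in $[0,\ln n]$, and the bound is $O((\ln n)^{3/2}n^{-1/2})$.
- For $j\ge j_0$, the bound is $O(\sqrt{2^{-j}\ln n/n}+\ln n/n)$, and $2^{-j}\ge1/n$.

In both cases the bound is $o(\tau_j)$, uniformly in $j$. So, with the stated probability, $E_n$ holds and $\mathrm{osc}_n(J_j)\le\tau_j/2$ for all these $j$. We work on this event, on which the tail test continues.

**The path.** For large $n$, the initial interval is $J_{-K_n}$. Suppose that the algorithm reaches $J_j$ and does not stop. Then $\mathrm{rev}(\hat p)-\mathrm{rev}(m_j)>\tau_j/2$, so $d_j>\tau_j/2$. If $m_j$ lay weakly between $\hat p$ and $p^*$, quasi-concavity would give $\mathrm{rev}(m_j)\ge\mathrm{rev}(\hat p)$. Hence $\hat p$ and $p^*$ are strictly on the same side of $m_j$, and the next interval is $J_{j+1}$.

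**Stopping.** If the comparison stops the algorithm at level $k$, then $p^*\in J_k$ gives $d_k\le\tau_k+\tau_k/2$. If it stops because $k=\lfloor\log n\rfloor$, then $d_k=O(1/n)\le\tau_k$. This proves (7). The last assertion follows because $\tau_i$ decreases in $i$. ∎

*Proof of Theorem 2(2).* By Lemma 6, we may assume that $\mathcal D$ is interior. The failure event of Lemma 7 contributes at most $1/n$ to $\epsilon_n$ for large $n$. We analyze the returned index $k$ outside that event.

**Degenerate cases.** As $i\to-\infty$ we have $m_i\to\infty$, so $d_i\to\mathrm{opt}-r_\infty>0$. On the other hand, $d_k\le2\tau_{-K_n}\to0$ as $n\to\infty$. Thus, for large $n$, the index $k$ is bounded below by a constant.

Suppose that $d_i=0$ for some $i$. Then (7) gives $k\le i$ for large $n$, so $k$ ranges over a fixed finite set. The bound $d_k\le2\tau_{-K_n}$ then forces $d_k=0$ for large $n$. Hence $\epsilon_n=O(1/n)$, and we are done.

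From now on all $d_i$ are positive. The same argument shows that $k\ge0$ for large $n$.

**The schedule of the distribution.** For $j\ge0$, define
$$u_j=\max_{0\le i\le j}\ \log\frac{2^{-i}}{d_i^2}.$$
This sequence is nondecreasing. It is unbounded because $d_j=O(2^{-j})$.

For large $j$, put $N_j=\lceil u_j^5\,2^{u_j}\rceil$. Every $n\ge N_j$ then satisfies $n/(\ln n)^4>4\cdot2^{u_j}$, and therefore
$$2\tau_i<2^{-(i+u_j)/2}\le d_i\qquad\text{for }0\le i\le j. \tag{8}$$
By (7), it follows that $k\ge j+1$. There are two cases.

- If $u_{j+1}>u_j$, then $d_{j+1}=2^{-(j+1+u_{j+1})/2}$, and Lemma 7 gives $d_k\le4d_{j+1}$.
- If $u_{j+1}=u_j$, then Lemma 7 and (8) give $d_k\le2\tau_j<2^{-(j+u_{j+1})/2}$.

Both bounds hold for every $n\ge N_j$. Consequently,
$$\bar\epsilon_{N_j}\le4\cdot2^{-(j+u_{j+1})/2}+\frac1{N_j}. \tag{9}$$

**Conclusion.** Given $\kappa>1/2$, fix $\kappa'\in(1/2,\kappa)$. By Lemma 5(2), for infinitely many $j$ the first term in (9) is at most $4\cdot2^{-u_j/2-\varphi_{\kappa'}(u_j)}$. Since $\log N_j=u_j+O(\log u_j)$,
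$$R_\kappa(N_j)=2^{-u_j/2-\varphi_\kappa(u_j)-O(\log u_j)}.$$
The difference $\varphi_{\kappa'}(u)-\varphi_\kappa(u)=(\kappa-\kappa')\sqrt{2u}/\ln^2u$ grows faster than $\log u$. Also, $1/n=o(R_\kappa(n))$. Hence $\bar\epsilon_{N_j}=o(R_\kappa(N_j))$ along these $j$. ∎

## 6 Lower Bound for ERM

We use the following form of the Komlós–Major–Tusnády theorem [KMT75]. There is an absolute constant $C_0$ such that, for every atomless distribution and every $n\ge2$, the sample can be coupled with a standard Brownian bridge $B$ so that, with probability at least $1-1/n$,
$$\sup_p\big|\sqrt n\,(S_n(p)-S(p))-B(S(p))\big|\le \frac{C_0\ln n}{\sqrt n}. \tag{10}$$

*Proof of Theorem 3.* **The distribution.** Take the tower in which both margins of level $j$ equal $\delta_j=\gamma_j=1/(8j^2)$, and $\theta_j=2^{-j}/50$. The margins sum to less than $1/2$, and (4) holds. Let $\mathcal D$ be its limit distribution.

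Fix $j$. Write $[a,b]=I_{j-1}$ and $s=\delta_j/2=1/(16j^2)$. Consider the event
$$A=\big\{\widehat{\mathrm{rev}}(b)>\widehat{\mathrm{rev}}(p)\text{ for all }p\in[a,b-s]\big\}.$$
On $A$, the output of ERM is outside $[a,b-s]$, so it is at distance at least $s$ from $I_j$. By Lemma 3(2), its gap under $\mathcal D$ is at least $\theta_j\delta_j/4$.

**The probability of $A$ on a plateau.** Under $\mathcal D_{j-1}$ we have $S(p)=r/p$ on $[a,b]$, where $r=1/c_{j-1}\in[1,2]$. The Gaussian process $X(p)=pB(r/p)$ has covariance $r(p-r)$ at $p\le q$. So it has independent increments, with variance $r$ per unit length.

The increment $X(b)-X(b-s)$ exceeds $2\sqrt s$ with probability at least an absolute constant. Independently, by time reversal and the reflection principle,
$$\Pr\Big[\max_{[a,b-s]}X-X(b-s)\le\sqrt s\Big]\ge\Pr\big[|N(0,1)|\le\sqrt{s/2}\big].$$
Hence, for an absolute constant $\alpha>0$,
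$$\Pr\Big[X(b)-\max_{[a,b-s]}X\ge\frac1{4j}\Big]\ge\frac\alpha j.$$
The true revenue is constant on $[a,b]$, and (10) gives $|\sqrt nZ_n-X|\le2C_0\ln n/\sqrt n$ there. Therefore
$$\Pr_{\mathcal D_{j-1}}[A]\ge\frac\alpha j-\frac1n\qquad\text{whenever }\ \frac{4C_0\ln n}{\sqrt n}<\frac1{4j}. \tag{11}$$

**Choice of the level.** Given a large $n$, let $j$ be the least index with $10\theta_j\sqrt n\le\alpha/(2j)$. Then $2\le j=O(\log n)$, so (11) applies. By minimality, $\theta_j\ge\alpha/(40j\sqrt n)$. Lemma 3(1) gives
$$\Pr_{\mathcal D}[A]\ge\frac\alpha{2j}-\frac1n\ge\frac\alpha{4j}.$$
We conclude that
$$\epsilon_n\ge\frac\alpha{4j}\cdot\frac{\theta_j\delta_j}4=\Omega\big(n^{-1/2}j^{-4}\big)=\Omega\big(n^{-1/2}(\log n)^{-4}\big).\qquad∎$$

## 7 MHR Distributions

### 7.1 Lower Bound at Every Scale

An MHR revenue curve has no plateau. We instead move its maximizer by perturbations that reproduce the same local shape at a smaller scale.

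*Proof of the lower bound in Theorem 4.* **The bump.** Let $\psi$ be the even, piecewise linear function that interpolates
$$\psi(0)=\psi(\tfrac14)=\tfrac18,\qquad\psi(\tfrac12)=\psi(\tfrac{11}{16})=-\tfrac18,\qquad\psi(\tfrac{13}{16})=0,$$
and vanishes beyond $13/16$. It is 1-Lipschitz, and $\int_0^1\psi=\frac1{32}-\frac3{128}-\frac1{128}=0$.

**The ensemble.** Put $w_j=8^{-j}$, $x_0=5/4$, and $g_0(p)=2(p-x_0)$ for $p\ge1$. Given signs $\sigma_j\in\{-1,1\}$, define
$$g_j(p)=g_{j-1}(p)-\sigma_jw_j\,\psi\Big(\frac{p-x_{j-1}}{w_j}\Big),\qquad x_j=x_{j-1}+\frac{\sigma_jw_j}{16}.$$
Let $W_j=[x_{j-1}-w_j,\,x_{j-1}+w_j]$.

We claim that $g_{j-1}(p)=2(p-x_{j-1})$ on $W_j$. This holds for $j=1$. If it holds for $j$, then $g_j(p)=2(p-x_j)$ whenever $|p-x_{j-1}|\le w_j/4$. That range contains $W_{j+1}$, which proves the claim.

Each perturbation is thus applied where the slope is exactly 2. So every $g_j$, and the uniform limit $g$, has slopes in $[1,3]$.

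Let $\mathcal D_j$ and $\mathcal D$ be the distributions on $[1,\infty)$ with hazard rates $1/p+g_j(p)$ and $1/p+g(p)$. These hazard rates are nondecreasing and equal $1/2$ at $p=1$. Hence the distributions are MHR. Under $\mathcal D$,
$$\mathrm{rev}(p)=\exp\Big(-\int_1^pg\Big)\qquad\text{for }p\ge1.$$

**Cost of the wrong side.** The point $x^*=\lim x_j$ is the zero of $g$, and so it is the optimal price. We have $1\le\mathrm{opt}\le x^*\le2$. Since $g$ has slope at least 1, $\mathrm{rev}(p)\le\mathrm{opt}\cdot e^{-(p-x^*)^2/2}$ for $p\ge1$. Moreover,
$$\sigma_j(x^*-x_{j-1})\ge\frac{w_j}{16}\Big(1-\frac17\Big)\ge\frac{w_j}{20}.$$
By quasi-concavity, every price $p$ with $\sigma_j(p-x_{j-1})\le0$ therefore has
$$\Delta(p)\ge\Delta(x_{j-1})\ge1-e^{-w_j^2/800}\ge \frac{w_j^2}{1600}. \tag{12}$$

**Indistinguishability.** All perturbations from level $j$ onward are supported in $W_j$ and have integral zero. So $\mathcal D$ and $\mathcal D_{j-1}$ have the same density outside $W_j$.

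Inside $W_j$ we have $|g-g_{j-1}|\le w_j/7$. The ratio of the hazard rates is therefore within $2w_j/7$ of 1. The logarithm of the ratio of the survival functions is at most $2w_j^2/7$ in absolute value. Hence the ratio of the densities is within $w_j$ of 1.

The density of $\mathcal D_{j-1}$ on $W_j$ is at most 2, so $\chi^2(\mathcal D\|\mathcal D_{j-1})\le4w_j^3$. With $n_j=w_j^{-3}/32$, inequality (3) gives $\mathrm{TV}(\mathcal D^{n_j},\mathcal D_{j-1}^{n_j})\le1/4$.

**Choice of the signs.** Given $\sigma_1,\dots,\sigma_{j-1}$, choose $\sigma_j$ so that $\sigma_j(t_{n_j}-x_{j-1})\le0$ with probability at least $1/2$ under $\mathcal D_{j-1}$. Under $\mathcal D$, this event has probability at least $1/4$. By (12),
$$\epsilon_{n_j}\ge\frac{w_j^2}{6400}=\frac{(32n_j)^{-2/3}}{6400}\qquad\text{for every }j\ge1.$$
For any $n\ge1$, some $n_j$ lies in $[n,512n]$. Therefore
$$\bar\epsilon_n\ge\frac{(2^{14}n)^{-2/3}}{6400}\ge10^{-7}n^{-2/3}.\qquad∎$$

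### 7.2 Matching Upper Bound

*Proof of the upper bound in Theorem 4.* We use Tested ERM. An MHR distribution has $r_\infty=0$, so it is interior. The function $\ln\mathrm{rev}(p)=\ln p+\ln S(p)$ is locally strongly concave. Hence the optimal price $p^*$ is unique, and $\Delta(p)\ge c(p-p^*)^2$ on a compact interval $U\subset\{S>0\}$ that contains $p^*$ in its interior. As in Section 5.2, $t_n\in U$ on $E_n$ for large $n$.

Let $\rho_i=2^in^{-1/3}$ for $i\ge0$, and let $U_i=\{p\in U:|p-p^*|\le\rho_{i+1}/\sqrt c\}$. Suppose that $E_n$ holds and $\rho_i^2<\Delta(t_n)\le\rho_{i+1}^2$. Then $t_n\in U_i$. Since $\widehat{\mathrm{rev}}(t_n)\ge\widehat{\mathrm{rev}}(p^*)$, it follows that $\mathrm{osc}_n(U_i)>\rho_i^2$.

By (2) and Markov's inequality, this has probability $O((\rho_i/n)^2\rho_i^{-8})=O(2^{-6i})$. Summing over $i$,
$$\epsilon_n\le\rho_0^2+\sum_{i\ge0}\rho_{i+1}^2\,O(2^{-6i})+O(n^{-2})=O(n^{-2/3}).\qquad∎$$

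## References

- **[AL98]** A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 1998.
- **[BHMvHY21]** O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.
- **[CR14]** R. Cole and T. Roughgarden. The sample complexity of revenue maximization. *STOC*, 2014.
- **[DLS26]** Y. Dai, T. Lin and A. Slivkins. The power of two choices in dynamic pricing: as good as full feedback, instance-wise. arXiv:2611.10345, 2026.
- **[DRY15]** P. Dhangwatnotai, T. Roughgarden and Q. Yan. Revenue maximization with a single sample. *Games and Economic Behavior*, 2015.
- **[Ewe13]** C. Ewerhart. Regular type distributions in mechanism design and $\rho$-concavity. *Economic Theory*, 2013.
- **[HJ26]** O. Hinder and Y. Jiang. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303, 2026.
- **[HKMV26]** S. Hanneke, A. Kalavasis, S. Moran and G. Velegkas. On the learning curves of revenue maximization. arXiv:2604.26922, 2026.
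- **[HM26]** S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.
- **[HMR18]** Z. Huang, Y. Mansour and T. Roughgarden. Making the most of your samples. *SIAM Journal on Computing*, 2018.
- **[JTWZ26]** Y. Jin, W. Tang, Y. Wang and M. Zhang. Query-sample tradeoffs for revenue maximization. arXiv:2611.31982, 2026.
- **[KMT75]** J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1975.
- **[Kne93]** A. Kneser. Untersuchungen über die reellen Nullstellen der Integrale linearer Differentialgleichungen. *Mathematische Annalen*, 1893.
- **[LC53]** L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics*, 1953.
- **[Mas90]** P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
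- **[Mye81]** R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- **[ZCDL16]** Y. Zhu, S. Chatterjee, J. Duchi and J. Lafferty. Local minimax complexity of stochastic convex optimization. arXiv:1605.07596, 2016.

## A Concentration Inequality

The DKW inequality [Mas90] states that, for all $x>0$,
$$\Pr\Big[\sup_p|S_n(p)-S(p)|>\sqrt{x/(2n)}\Big]\le2e^{-x}.$$

*Proof of Lemma 2.* Put $V=S_n-S$. For $p\in I$,
$$Z_n(p)-Z_n(a)=p\,(V(p)-V(a))+(p-a)V(a). \tag{13}$$
Let $N$ be the number of samples in $I$. Each of the following statements fails with probability at most $2e^{-x}$.

- By DKW, $|V(a)|\le\sqrt{x/(2n)}$.
- By Bernstein's inequality, $|N-n\mu|\le\sqrt{2n\mu x}+x$.
- By DKW applied, conditionally on $N$, to the samples in $I$,
$$n\sup_{p\in I}|V(p)-V(a)|\le|N-n\mu|+\sqrt{Nx/2}.$$

The second statement implies $N\le2n\mu+2x$. Together with the third, it gives
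$$\sup_{p\in I}|V(p)-V(a)|=O\big(\sqrt{\mu x/n}+x/n\big).$$
Substitute these bounds in (13), and use $\mathrm{osc}_n(I)\le2\sup_{p\in I}|Z_n(p)-Z_n(a)|$. ∎
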